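# A Short Proof of the Approximation Bounds for the Bucket Pivot Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bucket pivot algorithm of Gionis, Mannila, Puolamäki and Ukkonen fits a ranking with ties to a matrix of pairwise preferences. With its default parameter $\beta=\frac14$, its expected $L_1$ cost is at most 9 times the optimum. The factor drops to 5 if the matrix satisfies the triangle inequality or has all its entries in $\{0,\frac12,1\}$, and to 3 if both conditions hold.

We give a short, self-contained proof of all four bounds. They follow from one inequality about a single pivot, with no enumeration of the configurations of three items. We also give a family of inputs showing that none of the four constants can be lowered for this algorithm with $\beta=\frac14$.

**Keywords:** Ranking, bucket order, pivot algorithm, approximation ratio

## 1. INTRODUCTION

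Pairwise preferences, such as those collected from voters or inferred from the fossil record, are often too weak to support a strict ranking of all the items. A *bucket order* summarizes such data by ranking groups of items and leaving the items of each group tied.

Gionis et al. [5] showed that finding the bucket order closest to a given preference matrix is NP-hard. They proposed a three-way version of the randomized pivot algorithm of Ailon, Charikar and Newman [1]. Their main result [5, Theorem 2] gives this algorithm the expected approximation ratios 9, 5, 5 and 3 on four classes of inputs. In this paper we give a simple proof of that theorem.

The usual analysis of a pivot algorithm compares its cost on each triple of items with that of an optimal solution. For bucket orders, a direct check ranges over the ways of rounding three matrix entries, the real values behind each rounding, the 13 bucket orders on three items, and the four classes of inputs.

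We avoid this check by looking at one pivot at a time. Fix any bucket order $B$. A pivot $t$ can order two other items $u,v$ differently from $B$ only if the input disagrees with $B$ on $\{t,u\}$ or $\{t,v\}$. We show that the extra cost on $\{u,v\}$ is at most $\lambda$ times what $B$ pays on these two pairs, where $\lambda$ is 4, 2, 2 or 1 according to the class. Each pair of a triple is charged in this way by the other two, and so the ratio is $1+2\lambda$.

Section 2 fixes the notation. Section 3 describes the algorithm and contains the whole proof. Section 4 shows that the constants are tight. We discuss earlier work in Section 5 and conclude in Section 6.

## 2. BASIC DEFINITIONS

Let $M$ be a finite set of items. A *pair order matrix* on $M$ is a nonnegative matrix $C$ with $C_{tu}+C_{ut}=1$ for all $t,u\in M$. We call $C$ *restricted* if its entries lie in $\{0,\frac12,1\}$. It satisfies the *triangle inequality* if $C_{tv}\le C_{tu}+C_{uv}$ for all $t,u,v$.

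A *bucket order* $B=\langle M_1,\dots,M_k\rangle$ is an ordered partition of $M$ into nonempty buckets. Its matrix $C^B$ has $C^B_{tu}$ equal to $1$, $\frac12$ or $0$ according as the bucket of $t$ precedes, equals or follows that of $u$.

**PROBLEM 1** ([5]). *Given a pair order matrix $C$, find a bucket order $B$ that minimizes*
$$L_1(C,C^B)=\sum_{t\ne u}|C_{tu}-C^B_{tu}|.$$

The terms for $(t,u)$ and $(u,t)$ are equal. We call their common value the *cost* of $B$ on the unordered pair $\{t,u\}$, so that $L_1(C,C^B)$ is twice the total cost of the pairs.

## 3. THE PIVOT ALGORITHM

### 3.1 Description of the algorithm

We use the algorithm of [5] with $\beta=\frac14$, including its convention at the two thresholds. Let
$$
r_{tu}=\begin{cases}0&\text{if } C_{tu}<\frac14,\\[2pt] \frac12&\text{if } \frac14\le C_{tu}<\frac34,\\[2pt] 1&\text{if } \frac34\le C_{tu}.\end{cases}
$$
Thus $r_{tu}$ is a point of $\{0,\frac12,1\}$ nearest to $C_{tu}$.

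**Algorithm 1.** $\mathrm{BP}(V)$, for $V\subseteq M$.

1. If $V$ is empty, return the empty order.
2. Choose a pivot $t\in V$ uniformly at random and put it in $S$.
3. Put each other $u\in V$ in $L$, $S$ or $R$ according as $r_{tu}$ is $0$, $\frac12$ or $1$.
4. Return $\langle \mathrm{BP}(L),\,S,\,\mathrm{BP}(R)\rangle$.

We say that $t$ sends the items of $L$ *left* and those of $R$ *right*. We write $C^{BP}$ for the matrix of $\mathrm{BP}(M)$.

### 3.2 Theoretical results

Put $\delta=\frac12$ when $C$ is assumed to be restricted, and $\delta=\frac14$ otherwise. Put $\lambda=1/(2\delta)$ when the triangle inequality is assumed, and $\lambda=1/\delta$ otherwise.

| Assumption on $C$ | $\delta$ | $\lambda$ | $1+2\lambda$ |
|---|---|---|---|
| none | $1/4$ | 4 | **9** |
| triangle inequality | $1/4$ | 2 | **5** |
| restricted | $1/2$ | 2 | **5** |
| both | $1/2$ | 1 | **3** |

**THEOREM 1** (Gionis et al. [5]). *In each row of the table, for every pair order matrix $C$ satisfying the assumption and every bucket order $B$, Algorithm 1 has*
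$$E\big[L_1(C,C^{BP})\big]\le(1+2\lambda)\,L_1(C,C^B).$$

Fix $B$, and let $e_{tu}=|C_{tu}-C^B_{tu}|$ be its cost on $\{t,u\}$. Rounding moves an entry by at most $\frac14$, and does not move it at all if $C$ is restricted. Hence
$$|C_{tu}-r_{tu}|\le e_{tu},\qquad\text{and}\qquad e_{tu}\ge\delta\ \text{ whenever } r_{tu}\neq C^B_{tu}.\tag{1}$$

For distinct items $t,u,v$, say that $t$ *settles* $\{u,v\}$ unless, as a pivot, it sends both items left or both right. If $t$ settles the pair, it fixes the output entry for $(u,v)$ to a value $a$, which is $1$, $\frac12$ or $0$ according as $r_{tu}$ is less than, equal to or greater than $r_{tv}$. In this case we define the *excess* and the *budget* by
$$x_t(u,v)=|C_{uv}-a|-e_{uv},\qquad w_t(u,v)=e_{uv}.$$
If $t$ does not settle the pair, both are $0$. These quantities are symmetric in $u,v$ and do not depend on the set $V$ being sorted. Note that the excess is at most $1$.

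The first lemma is the source of all four constants.

**LEMMA 1.** *For distinct items $t,u,v$ we have $x_t(u,v)\le\lambda\,(e_{tu}+e_{tv})$.*

PROOF. Write $x=x_t(u,v)$, $s=e_{tu}+e_{tv}$ and $b=C^B_{uv}$. We may assume that $t$ settles the pair. Then $x\le|a-b|$, so we may also assume that $a\ne b$.

If $B$ placed both $u$ and $v$ relative to $t$ as the pivot does, transitivity would give $b=a$. So $r_{tu}\ne C^B_{tu}$ or $r_{tv}\ne C^B_{tv}$, and $s\ge\delta$ by (1). Therefore
$$x\le|a-b|\cdot s/\delta .$$
This proves the lemma unless the triangle inequality is assumed and $|a-b|=1$.

In that case, name the items so that $a=1$ and $b=0$. Then $r_{tu}<r_{tv}$, and the triangle inequality gives
$$x=1-2C_{uv}\le 1-2(C_{tv}-C_{tu}).\tag{2}$$
If $C$ is restricted, the right side is at most $0$. Otherwise, take a threshold $\theta\in\{\frac14,\frac34\}$ with $C_{tu}<\theta\le C_{tv}$. Every entry of $C^B$ is at distance at least $\frac14$ from $\theta$, so
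$$\tfrac14\le e_{tu}+(\theta-C_{tu}),\qquad \tfrac14\le e_{tv}+(C_{tv}-\theta).$$
Adding these and using (2) gives $x\le 2s=\lambda s$. □

Within a triple, we abbreviate the excess and budget of pivot $t$ on the other two items to $x_t$ and $w_t$.

**LEMMA 2.** *For distinct items $t,u,v$ we have $x_t+x_u+x_v\le2\lambda\,(w_t+w_u+w_v)$.*

PROOF. If each item settles the other two, add the three instances of Lemma 1.

Otherwise, say that $t$ sends $u$ and $v$ to the same side, so $x_t=0$. By symmetry it suffices to prove $x_u\le2\lambda w_v$, and we may assume $x_u>0$. Then $u$ settles $\{t,v\}$, and by (1) it gives $(t,v)$ a value other than $r_{tv}$.

If $t$ sent both items left, then $u$ would send $t$ right and would settle $(t,v)$ with the value $0=r_{tv}$. So $t$ sends both right, that is, $C_{tu},C_{tv}\ge\frac34$. As $u$ settles the pair without putting $t$ before $v$, it sends neither $t$ left nor $v$ right. This means that
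$$C_{tu}=\tfrac34\qquad\text{and}\qquad C_{uv}<\tfrac34 .$$
Now $C_{vu}>\frac14$ and $C_{vt}\le\frac14$, so $v$ sends neither $u$ left nor $t$ right. Hence $v$ settles $\{t,u\}$, and $w_v=e_{tu}\ge\frac14$. The entry $\frac34$ also shows that $C$ is not restricted, so $\lambda\ge2$. Thus $x_u\le1\le2\lambda w_v$. □

PROOF OF THEOREM 1. Let $f(V)$ be the expected total cost of $\mathrm{BP}(V)$ on the pairs in $V$, minus $(1+2\lambda)\sum_{\{u,v\}\subseteq V}e_{uv}$. We show by induction on $|V|$ that $f(V)\le0$. The case $V=\emptyset$ is trivial.

Condition on the first pivot $t$. The pairs inside $L$ or inside $R$ contribute $f(L)+f(R)\le0$. Each pair containing $t$ contributes at most $0$, by (1). Each remaining pair $\{u,v\}$ is settled by $t$ and contributes $x_t(u,v)-2\lambda w_t(u,v)$. Averaging over $t$ gives
$$f(V)\le\frac1{|V|}\sum_{t\in V}\ \sum_{\{u,v\}\subseteq V\setminus\{t\}}\big(x_t(u,v)-2\lambda w_t(u,v)\big).$$
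Group the terms by the triple $\{t,u,v\}$. By Lemma 2, each group has a nonpositive sum. Taking $V=M$ proves the theorem. □

**Remark.** The last paragraph of the proof of Lemma 2 is needed only because Algorithm 1 rounds both $\frac14$ and $\frac34$ upwards. If no entry equals $\frac34$, the argument shows that a triple has a positive excess only when each of its items settles the other two.

## 4. TIGHTNESS OF THE BOUNDS

The short proof loses nothing in the constants.

**THEOREM 2.** *In each row of the table, and for every $\varepsilon>0$, there is a pair order matrix satisfying the assumption on which the expected cost of Algorithm 1 exceeds $1+2\lambda-\varepsilon$ times the optimal cost.*

PROOF. Let $M=\{u,v\}\cup W$ with $|W|=m$. If the triangle inequality is not required, let $B=\langle\{u\},W,\{v\}\rangle$ and $z=1$. If it is required, let $B=\langle\{u\},W\cup\{v\}\rangle$ and $z=\frac12$. In both cases $\lambda=z/\delta$, and $C^B_{uw}=1$ and $C^B_{wv}=z$ for all $w\in W$.

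Obtain $C$ from $C^B$ by setting $C_{uv}=1-d$ and $C_{vu}=d$, where $\frac14<d\le\frac12$. The optimal total cost of the pairs is then at most $d$. For $d=\frac12$ the matrix is restricted. For $z=\frac12$ it satisfies the triangle inequality. Indeed, that inequality says that the cyclic sum around each triple lies in $[1,2]$, and the only altered triples have $C_{uw}+C_{wv}+C_{vu}=\frac32+d$.

Consider the first pivot.

- A pivot in $W$ produces $B$, at cost $d$.
- The pivot $u$ ties $v$ with $u$ and sends $W$ right. It pays $z$ on each of the $m$ pairs $\{w,v\}$.
- The pivot $v$ ties $u$ with $v$, and either sends $W$ left (if $z=1$) or ties it with both (if $z=\frac12$). It pays $z$ on each of the $m$ pairs $\{u,w\}$.

The expected total cost is therefore at least
$$\frac{m(d+2z)}{m+2}=\frac{m}{m+2}\Big(1+\frac{2z}{d}\Big)\,d .$$
Take $d=\frac12$ in the restricted rows, and let $d$ decrease to $\frac14$ in the others. As $m\to\infty$, the factor multiplying $d$ tends to $1+2z/\delta=1+2\lambda$. □

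## 5. RELATED WORK

The problem, the algorithm and the statement of Theorem 1 are due to Gionis et al. [5]. They indicate that their proof follows [1] and defer the details. An analysis of the algorithm was later published by Ukkonen et al. [7]; see also Ukkonen's thesis [6]. We did not have access to the full texts of these two works. Our comparison is therefore with the method of [1] named in [5], and not with their proofs line by line. Theorem 2 is not stated in [5], but we make no claim of priority for it.

The reduction of a pivot algorithm to an inequality on triples is due to Ailon, Charikar and Newman [1], who weight each triple by the probability of an event defined over the whole execution. Comparing cost with a budget one pivot step at a time, as our induction does, is also a known technique. It is used by van Zuylen and Williamson [8] and by Chawla et al. [4].

The closest predecessor of Lemma 1 is in the work of Ailon and Mohri [2] on QuickSort with 0–1 preferences. Within a cyclic triple, they bound the error on one pair, relative to a reference ranking, by the disagreements on the other two. This gives a factor 2 against the reference ranking, and hence a factor 3 against the input. Their setting has neither fractional entries nor ties in the output.

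What we add is the single-pivot inequality for three-way rounding, and in particular the threshold argument that halves $\lambda$ under the triangle inequality. Together with Lemma 2, it replaces the optimization over triples in all four classes at once.

Problem 1 has also been approached with heuristics and, recently, with integer programming; see Aledo et al. [3] and the references there.

## 6. CONCLUSIONS

For $\beta=\frac14$, the four guarantees of the bucket pivot algorithm are instances of one bound, $1+2\lambda$. The term 1 is the cost of the reference order, $\lambda$ is the rate at which that cost pays for the excess caused by a pivot, and the factor 2 counts the other pairs of a triple. The examples of Section 4 show that better worst-case ratios require a change to the algorithm, such as a different choice of pivots or thresholds.
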